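\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Sharp regularity thresholds for online optimization over the stationary distribution of stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online forward propagation algorithm of Wang and Sirignano tunes a stochastic differential equation until the stationary mean of a statistic $f$ matches a target. The algorithm evaluates $\nabla f$, and it is known to converge when $f$ has three derivatives. We determine how far this hypothesis can be weakened for the multi-dimensional Ornstein--Uhlenbeck model. There are two thresholds. The first is $L^2$. For every square-integrable $f$, the algorithm is well defined in law and converges almost surely, with no smoothing. Below $L^2$, smoothed versions blow up in dimension one, and an explicit example fails to converge with probability one in every dimension $d\ge3$. The second threshold is $H^1$. For $f\in H^1$, the parameter path is a function of the simulated Brownian path, and this fails in $H^s$ for every $s<1$. In particular, for a digital payoff the algorithm converges almost surely but need not have a strong solution.
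\end{abstract}

\section{Introduction}

Let $X^\theta_t\in\R^d$ be the Ornstein--Uhlenbeck process
\[
dX^\theta_t=\big(g(\theta)-h(\theta)X^\theta_t\big)dt+dW_t,\qquad\theta\in\R^\ell,
\]
with stationary distribution $\pi_\theta$. (Any nonzero scalar volatility can be reduced to $1$ by rescaling space.) Given a statistic $f:\R^d\to\R$ and a target $\beta$, the problem is to minimize
\[
J(\theta)=\big(\pi_\theta(f)-\beta\big)^2 .
\]
Many natural statistics are irregular. Matching a tail probability or the price of a digital option, for instance, requires an indicator function. Since $\pi_\theta$ is Gaussian, $J$ is as smooth as $g$ and $h$ however rough $f$ is. We ask how rough $f$ can be if $J$ is to be minimized online.

\subsection{Existing results for the online algorithm}

Wang and Sirignano \cite{WS} introduced the algorithm
\begin{equation}\label{alg}
\begin{aligned}
d\theta_t&=-2\alpha_t\big(f(\bar X_t)-\beta\big)Y_t^\top\nabla f(X_t)\,dt,\\
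dX_t&=\big(g(\theta_t)-h(\theta_t)X_t\big)dt+dW_t,\\
d\bar X_t&=\big(g(\theta_t)-h(\theta_t)\bar X_t\big)dt+d\bar W_t,\\
dY_t&=\big(\nabla g(\theta_t)-\nabla h(\theta_t)X_t-h(\theta_t)Y_t\big)dt .
\end{aligned}
\end{equation}
Here $W,\bar W$ are independent Brownian motions, $\alpha_t$ is the learning rate, and $Y_t\in\R^{d\times\ell}$ (their $\tilde X_t$) tracks the derivative of the state in $\theta$. They prove that $\nabla J(\theta_t)\to0$ almost surely if $f$ has three polynomially bounded derivatives. Their extension to dissipative nonlinear models \cite{WS2} also assumes three derivatives.

At least one derivative appears to be indispensable, because \eqref{alg} is a pathwise derivative method. The digital payoff is the standard example on which such methods fail \cite[Section 7.2]{Gl}.

\subsection{The algorithm for an irregular statistic}

In continuous time, $\nabla f$ enters only through an integral along a diffusion path. When $d=1$ and $F'=f$, It\^o's formula gives
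\begin{equation}\label{tanaka}
\frac12\int_0^tf'(X_r)\,dr=F(X_t)-F(X_0)-\int_0^tf(X_r)\,dX_r .
\end{equation}
The right side contains no derivative of $f$. This suggests that \eqref{alg} has a meaning for irregular $f$. The difficulty is that $\theta_t$ then need not have finite variation, and it feeds back into the path along which the integral is taken.

\subsection{Contributions of this Paper}

We prove that no derivative of $f$ is needed. If $f$ is square integrable against a polynomial weight, then \eqref{alg} has a solution that is unique in law, is the limit of every smoothing, and satisfies $\nabla J(\theta_t)\to0$ almost surely (Theorem \ref{conv}). The estimates depend on $f$ only through its weighted $L^2$ norm.

We then show that square integrability cannot be relaxed (Theorem \ref{lower}). In a scalar model, smoothing leads to blow-up for \emph{every} compactly supported $f\notin L^2$. For $d\ge3$ we give an $f$ just outside $L^2$ for which the gradient estimate is unbiased and \eqref{alg} has a classical solution, yet convergence fails almost surely. Thus, for $d\ge3$, the theorem of \cite{WS} extends to all compactly supported $f\in W^{1,p}$ if and only if $p\ge 2d/(d+2)$.

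Finally, we identify what one derivative does provide (Theorem \ref{strong}). For $f\in H^1$ the solution is strong. For $f(x)=x_+^a$ with $0\le a<1/2$, which includes the digital payoff, we give a model with no strong solution. In that model, smoothed runs that share one Brownian path converge in law, but they do not converge to a common path.

\subsection{Literature Review}

Continuous-time stochastic gradient descent is analyzed in \cite{SS}, and a related method for interacting particle systems is studied in \cite{SKP}. The tangent estimator at a fixed parameter is the subject of \cite{AJLR}. Discontinuous payoffs are usually handled by smoothing them or by changing the estimator, for example to a Malliavin weight \cite{FLLLT,Gl}. We know of no earlier analysis of \eqref{alg} for irregular $f$.

For a fixed diffusion, the role of $L^2$ is classical. Extensions of \eqref{tanaka} to irregular $f$ are due to Bouleau and Yor \cite{BY} and to F\"ollmer and Protter \cite{FP}, and $\nabla f\in H^{-1}$ is the condition of Kipnis and Varadhan \cite{KV}. These results do not cover an additive functional that controls the drift of the diffusion over an infinite horizon. Our convergence proof borrows a change of variable in the manner of Zvonkin \cite{Zv}, a superharmonic majorant from potential theory \cite{FOT}, and the Poisson equation method of \cite{BMP,SS,WS}. Since $f$ has no integrability to spare, the estimates must avoid the usual loss from H\"older's inequality.

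For a digital payoff, $\theta_t$ moves with the local time of $X$. This resembles Brownian motion with inert drift \cite{Kn,Wh}, and our construction by a change of measure follows \cite{BBCH}. In those models the particle is reflected, and in one dimension the solution is a function of the driving path \cite{Wh}. Here the particle crosses the discontinuity, and the conclusion is the opposite.

The closest non-uniqueness result that we know is that of Gomez, Lee, Mueller, Neuman and Salins \cite{GLMNS} for $d\delta=w\,dt$, $dw=|\delta|^s dW$ with $0<s<1$. The difference of two solutions of \eqref{alg} obeys a similar system. However, its noise is concentrated at the times when $X$ is near the singularity of $f$, so their time change does not apply. We construct a Lyapunov function instead. Refuting strong existence by means of vanishing perturbations goes back at least to Barlow \cite{Ba}. Hess-Childs and Rowan \cite{HR} recently obtained equations with additive noise and no strong solution from a random construction of time-dependent distributional drifts.

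\subsection{Organization of Paper}

Section \ref{s:main} states the results, and Sections \ref{s:conv}--\ref{s:strong} prove them. The appendices contain the proofs of three lemmas.

\section{Main Results}\label{s:main}

\begin{assumption}\label{ass}
\begin{itemize}
\item[(1)] $g$ and $h$ are $C^2$ and bounded, with bounded first and second derivatives. The matrix $h$ is symmetric, and $h\ge c_0I$ for some $c_0>0$.
\item[(2)] $\alpha$ is positive and $C^1$, with $\int_0^\infty\alpha_t\,dt=\infty$ and $\int_0^\infty(\alpha_t^2+|\alpha_t'|)\,dt<\infty$.
\item[(3)] $\theta_0$ and $Y_0$ are deterministic, and $(X_0,\bar X_0)$ is a standard normal vector.
\end{itemize}
\end{assumption}

This assumption is in force throughout. Parts (1) and (2) are taken from \cite{WS}, without the additional decay condition on $\alpha$ imposed there. The random start in (3) prevents the process from starting at a singularity of $f$.

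Write $Z=(X,\bar X)$, $B=(W,\bar W)$ and $S=(Z,Y)$, with values $z=(x,\bar x)$ and $s=(z,y)$. The last three equations of \eqref{alg} take the form
\begin{equation}\label{ctrl}
dZ_t=b(Z_t,\theta_t)\,dt+dB_t,\qquad dY_t=\tilde b(S_t,\theta_t)\,dt .
\end{equation}
A \emph{controlled process} is a solution of \eqref{ctrl} in which $\theta$ is any continuous adapted process, on a filtered space where $B$ is a Brownian motion.

Let $\jb x=(1+|x|^2)^{1/2}$ and $\|\varphi\|_m=\|\jb\cdot^{-m}\varphi\|_{L^2}$. We write $f\in\HH^0$ if $\|f\|_m<\infty$ for some integer $m\ge0$, and $f\in\HH^1$ if $f,\nabla f\in\HH^0$. A function is \emph{smooth} if it and all its derivatives are polynomially bounded. A \emph{smoothing} of $f\in\HH^0$ is a sequence of smooth $f_n$ with $\|f_n-f\|_m\to0$ for some $m$.

\begin{proposition}\label{defA}
Let $f\in\HH^0$ and let $(f_n)$ be a smoothing. For every controlled process,
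\[
A^n_t=\int_0^t2\big(f_n(\bar X_r)-\beta\big)\nabla f_n(X_r)\,dr
\]
converges in probability, locally uniformly in $t$. The limit $A$ does not depend on the smoothing.
\end{proposition}

A \emph{solution} of \eqref{alg} is a controlled process for which
\begin{equation}\label{sol}
\theta_t=\theta_0-\int_0^t\alpha_rY_r^\top dA_r .
\end{equation}
The integral is defined by parts, since $\alpha Y$ is $C^1$. For smooth $f$ this is the usual notion. A solution is \emph{strong} if it is adapted to the augmented filtration of $(Z_0,B)$. We denote by $(S^n,\theta^n)$ the solution for a smooth statistic $f_n$.

\begin{theorem}\label{conv}
Let $f\in\HH^0$. Then \eqref{alg} has a solution $(S,\theta)$, which is unique in law. For every smoothing, $(S^n,\theta^n)$ converges to it in law. Moreover,
\[
\lim_{t\to\infty}\nabla J(\theta_t)=0\quad\text{a.s.},\qquad\E\int_0^\infty\alpha_t|\nabla J(\theta_t)|^2dt\le C,
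\]
where $C$ depends on $f$ only through $m$ and an upper bound for $\|f\|_m$.
\end{theorem}

Two of the negative results use the following scalar model:
\begin{equation}\label{model}
\begin{gathered}
d=\ell=1,\quad h=1,\quad g'\ge0,\quad g(\theta)=\theta\ \text{ for }|\theta|\le2,\\
\beta=\tfrac14,\quad\theta_0=0,\quad Y_0=1,\quad\alpha_t=1\ \text{ for }t\le1 .
\end{gathered}
\end{equation}

\begin{theorem}\label{lower}
\begin{itemize}
\item[(i)] In the model \eqref{model}, let $f_n$ be smooth functions supported in $[-1,1]$ that converge as distributions to some $f\notin L^2$. Then $\|f_n\|_{L^2}\to\infty$, and for every $T\in(0,1]$ there is $c>0$ such that
\[
\liminf_{n\to\infty}\PP\Big(\sup_{t\le T}|\theta^n_t|\ge c\|f_n\|_{L^2}\Big)>0 .
\]
\item[(ii)] Let $d\ge3$, $\ell=1$, $h=I$, $\beta=-1$ and $g(\theta)=(1+\cos\theta,\sin\theta,0,\dots,0)$. Set
\[
f(x)=\chi_0(x)\,|x|^{-d/2}\log\frac1{|x|},\qquad\alpha_t=\frac1{\sqrt{t+2}\,\log(t+2)},
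\]
where $\chi_0\ge0$ is smooth, radial, supported in the unit ball and equal to $1$ near $0$. Then \eqref{alg} has a global classical solution, and $\PP\big(J'(\theta_t)\to0\big)=0$.
\end{itemize}
\end{theorem}

The data in (ii) satisfy all the hypotheses of \cite{WS} on $g$, $h$ and $\alpha$. The statistic lies in $L^p$ for all $p<2$ and in $W^{1,p}$ for all $1\le p<2d/(d+2)$. In particular $f\in W^{1,1}$, so at a fixed $\theta$ the stationary mean of the gradient estimate is exactly $J'(\theta)$. On the other hand, $W^{1,2d/(d+2)}\subset L^2$ by Sobolev embedding. Theorem \ref{conv} is therefore sharp in both scales, including the endpoints.

\begin{theorem}\label{strong}
\begin{itemize}
\item[(i)] If $f\in\HH^1$, then pathwise uniqueness holds and the solution is strong.
\item[(ii)] In the model \eqref{model}, let $f(x)=x^a\mathbf 1_{\{x>0\}}$ with $0\le a<1/2$. Then there is no strong solution on $[0,1]$. If the algorithms for a smoothing of $f$ are all driven by the same $(Z_0,B)$, then no subsequence of $(\theta^n)$ converges in probability in $C[0,1]$.
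\end{itemize}
\end{theorem}

The function in (ii) is locally in $H^s$ for all $s<a+1/2$, so the index $1$ in (i) cannot be lowered. For $a>1/2$, which includes the call payoff, part (i) applies.

\section{Proof of Theorem \ref{conv}}\label{s:conv}

The constants $c,C,k$ may change from line to line. For every controlled process, It\^o's formula for $\jb{Z_t}^k$ and the inequality $\frac d{dt}|Y_t|\le-c_0|Y_t|+C\jb{X_t}$ give
\begin{equation}\label{mom}
\E\big[\jb{S_r}^k\mid\F_t\big]\le C_k\jb{S_t}^k,\qquad r\ge t .
\end{equation}
The following estimates replace pointwise bounds on $f$. They are proved in Appendix \ref{a:dens}.

\begin{lemma}\label{dens}
For all $k,m\ge0$ there is $C$ such that, for every controlled process and every $t\ge0$,
\begin{align}
\E\big[\jb{S_t}^k|\varphi(Z_t)|^2\big]&\le C\|\varphi\|_m^2&&\text{for Borel }\varphi,\label{L2}\\
\E\sup_{t\le r\le t+1}\jb{S_r}^k|\varphi(Z_r)|^2&\le C\big(\|\varphi\|_m^2+\|\nabla\varphi\|_m^2\big)&&\text{for smooth }\varphi.\label{max}
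\end{align}
The bounds remain valid if the two equations in \eqref{ctrl} use different controls.
\end{lemma}

Define the $\R^d$-valued distributions
\[
V(z)=\nabla_x\big[2(f(\bar x)-\beta)f(x)\big],\qquad u=-(1-\tfrac12\Delta)^{-1}V,
\]
so that $\frac12\Delta u=u+V$. The function in brackets has finite norm $\|\cdot\|_{m'}$ on $\R^{2d}$ for some $m'$ depending only on $m$ and $d$. The functions $u$ and $\nabla u$ are obtained from it by Fourier multipliers that are bounded together with all their derivatives. Such multipliers are bounded for $\|\cdot\|_{m'}$, because the Fourier transform maps this weighted space onto $H^{-m'}$. Hence $u,\nabla u\in\HH^0$, and they depend continuously on $f$.

Put $\omega=1+|u|+|\nabla u|$. We write $\xi_t$ for any process of the form $C\jb{S_t}^k\omega(Z_t)$. By \eqref{L2},
\begin{equation}\label{xi}
\sup_t\E\xi_t^2\le C .
\end{equation}

\begin{proof}[Proof of Proposition \ref{defA}]
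Let $u_n$ correspond to $f_n$. By \eqref{max}, $u_n(Z)$ is Cauchy in $L^2(\Omega;C[0,T])$ for every $T$. Its limit $U$ is continuous, obeys the bound \eqref{max}, and satisfies $U_t=u(Z_t)$ almost surely for each $t$. Apply It\^o's formula to $u_n(Z)$ and use \eqref{L2} and Doob's inequality to pass to the limit. We find that $A^n$ converges to
\begin{equation}\label{A}
A_t=U_t-U_0-\int_0^t\big(u(Z_r)+\nabla u(Z_r)b(Z_r,\theta_r)\big)dr-\int_0^t\nabla u(Z_r)\,dB_r .
\end{equation}
This expression does not involve the smoothing.
\end{proof}

\paragraph{Existence, uniqueness and approximation.}
Fix continuous paths $Z$ and $A$. In the variables $(Y,\ \theta+\alpha Y^\top A)$, equation \eqref{sol} and the equation for $Y$ form a locally Lipschitz ordinary differential equation. It does not explode, since $Y$ and $\dot Y$ are locally bounded whatever $\theta$ is. Thus $\theta=\Theta(Z,A)$ for a continuous non-anticipative map $\Theta$, and likewise for $Y$.

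Let $\PP^0$ be the law of $Z_0+B$. Since $|b|\le C\jb z$, Girsanov's theorem applies in both directions on bounded time intervals. It shows that the law of $Z$ for any controlled process is locally equivalent to $\PP^0$. Hence $A^n$ converges in $\PP^0$-probability, and $A$ is one fixed functional of $Z$. A solution is therefore the same thing as a weak solution of
\begin{equation}\label{pathdep}
dZ_t=b\big(Z_t,\Theta_t(Z,A(Z))\big)dt+dB_t .
\end{equation}
By Girsanov's theorem again, this equation has exactly one law. Its density on $[0,T]$ with respect to $\PP^0$ is $\exp\big(\int_0^Tb\cdot dZ-\frac12\int_0^T|b|^2dt\big)$.

Since $\Theta(Z,A^n)\to\Theta(Z,A)$ in $\PP^0$-probability, the densities for $f_n$ converge in probability. They converge in $L^1$ by Scheff\'e's lemma. It follows that $(S^n,\theta^n)\to(S,\theta)$ in law.

\paragraph{The corrected parameter.}
Set $\vartheta_t=\theta_t+\alpha_tY_t^\top U_t$. By \eqref{sol} and \eqref{A}, $\vartheta$ is a semimartingale:
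\begin{equation}\label{vartheta}
d\vartheta_t=-\alpha_tG(S_t,\theta_t)\,dt+\alpha_t'Y_t^\top u(Z_t)\,dt+\alpha_tY_t^\top\nabla u(Z_t)\,dB_t,
\end{equation}
where
\[
G(s,\theta)=-\tilde b(s,\theta)^\top u(z)-y^\top\big(u(z)+\nabla u(z)b(z,\theta)\big).
\]
The function $G$ is affine in $y$, and $|G|+|\nabla_\theta G|\le C\jb s^2\omega(z)$. Assumption \ref{ass}(2) implies $\sum_n\sup_{[n,n+1]}\alpha^2<\infty$. Together with \eqref{max}, this gives
\begin{equation}\label{close}
\vartheta_t-\theta_t\to0\quad\text{a.s.}
\end{equation}

Let $P^\theta_t$ be the semigroup of \eqref{ctrl} with a constant control $\theta$. The next lemma, proved in Appendix \ref{a:frozen}, says that $G$ averages to the gradient.

\begin{lemma}\label{frozen}
For $t\ge1$, the function $P_t^\theta G(\cdot,\theta)(s)-\nabla J(\theta)$ and its $\theta$-derivative are bounded by $Ce^{-ct}\jb s^k$. Also, $J$ is $C^2$ and bounded, with bounded first and second derivatives.
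\end{lemma}

We next compare the algorithm with this frozen dynamics over one unit of time. Let $\bar\alpha_t=\alpha_t+\int_t^{t+1}|\alpha_r'|\,dr$. Then $\bar\alpha_t\ge\sup_{[t,t+1]}\alpha$ and $\int_0^\infty\bar\alpha_t^2\,dt<\infty$.

\begin{lemma}\label{compare}
For $t\le r\le t+1$,
\begin{equation}\label{incr}
\E\big[\jb{S_r}^2|\theta_r-\theta_t|^2\big]\le C\bar\alpha_t^2 .
\end{equation}
If $v(s,\theta)$ is affine in $y$ and $|v|\le C\jb s^k\omega(z)$, then
\begin{equation}\label{onestep}
\E\Big|\E\big[v(S_{t+1},\theta_t)\mid\F_t\big]-P_1^{\theta_t}v(\cdot,\theta_t)(S_t)\Big|\le C\bar\alpha_t .
\end{equation}
\end{lemma}

\begin{proof}
The process $\Gamma_r=\jb{S_r}(\vartheta_r-\vartheta_t)$ has drift bounded by $C|\Gamma_r|+(\alpha_r+|\alpha_r'|)\xi_r$ and diffusion coefficient bounded by $C|\Gamma_r|+\alpha_r\xi_r$. By \eqref{xi} and the inequalities of Minkowski and Gronwall, $\E|\Gamma_r|^2\le C\bar\alpha_t^2$. Furthermore,
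\[
|\theta_r-\theta_t|\le|\vartheta_r-\vartheta_t|+\bar\alpha_t(\xi_r+\xi_t).
\]
Now \eqref{incr} follows from \eqref{mom} and \eqref{xi}.

For \eqref{onestep}, let $Y'$ agree with $Y$ up to time $t$ and solve $\dot Y'=\tilde b((Z,Y'),\theta_t)$ afterwards. Then
\[
|Y_{t+1}-Y'_{t+1}|\le C\int_t^{t+1}\jb{S_r}|\theta_r-\theta_t|\,dr .
\]
As $v$ is affine in $y$, we have $|\nabla_yv|\le C\jb z^k\omega(z)$. By \eqref{xi} and \eqref{incr}, replacing $Y_{t+1}$ with $Y'_{t+1}$ in \eqref{onestep} causes an error of at most $C\bar\alpha_t$.

Given $\F_t$, the variable $v((Z_{t+1},Y'_{t+1}),\theta_t)$ is a function $\Phi$ of the path $Z|_{[t,t+1]}$. Let $\mu$ be the conditional law of this path, and let $\mu^0$ be its conditional law when the control is frozen at $\theta_t$. Then $\mu^0(\Phi)=P_1^{\theta_t}v(\cdot,\theta_t)(S_t)$. By Girsanov's theorem and \eqref{incr}, the relative entropy satisfies
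\[
\E\,\mathrm{KL}(\mu|\mu^0)\le\frac12\E\int_t^{t+1}|b(Z_r,\theta_r)-b(Z_r,\theta_t)|^2dr\le C\bar\alpha_t^2 .
\]
The Cauchy--Schwarz inequality and the bound $\int(\sqrt{d\mu}-\sqrt{d\mu^0})^2\le\mathrm{KL}(\mu|\mu^0)$ give
\[
|\mu(\Phi)-\mu^0(\Phi)|\le\big(2\mu(\Phi^2)+2\mu^0(\Phi^2)\big)^{1/2}\,\mathrm{KL}(\mu|\mu^0)^{1/2}.
\]
Both $\E\mu(\Phi^2)$ and $\E\mu^0(\Phi^2)$ are bounded by \eqref{L2}, with the control frozen in one or both equations. Taking expectations and using Cauchy--Schwarz once more proves \eqref{onestep}.
\end{proof}

\begin{lemma}\label{fluct}
Let $e:\R^\ell\to\R^\ell$ be bounded and Lipschitz, and set $H(s,\theta)=e(\theta)\cdot\big(G(s,\theta)-\nabla J(\theta)\big)$. Then $\int_0^T\alpha_tH(S_t,\theta_t)\,dt$ is bounded in $L^1$ and converges almost surely as $T\to\infty$.
\end{lemma}

\begin{proof}
Let $v_1=\sum_{j\ge1}P_j^\theta H$ and $v=H+v_1$, so that $P_1^\theta v=v_1$. Both functions are affine in $y$. By Lemma \ref{frozen}, they and their Lipschitz constants in $\theta$ are bounded by $C\jb s^k\omega(z)$. Decompose $H(S_{t+1},\theta_{t+1})$ into the sum of
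\begin{align*}
I_1(t)&=v(S_{t+1},\theta_{t+1})-v(S_{t+1},\theta_t),\\
I_2(t)&=v(S_{t+1},\theta_t)-\E[v(S_{t+1},\theta_t)\mid\F_t],\\
I_3(t)&=\E[v(S_{t+1},\theta_t)\mid\F_t]-v_1(S_t,\theta_t),\\
I_4(t)&=v_1(S_t,\theta_t)-v_1(S_{t+1},\theta_{t+1}).
\end{align*}
We integrate each term against $\alpha_{t+1}\,dt$. By Lemma \ref{compare}, $\E|I_1(t)|+\E|I_3(t)|\le C\bar\alpha_t$. These two integrals therefore converge absolutely, with finite mean.

For $I_2$, the bound \eqref{xi} gives
\[
\sum_n\E\Big(\int_n^{n+1}\alpha_{t+1}|I_2(t)|\,dt\Big)^2\le C .
\]
The variable $D_n=\int_n^{n+1}\alpha_{t+1}I_2(t)\,dt$ is $\F_{n+2}$-measurable, and $\E[D_n\mid\F_n]=0$. The sums over even and odd $n$ are thus $L^2$-bounded martingales. By the same display, the contribution of a final incomplete interval tends to zero almost surely.

Finally, writing $v_1(t)=v_1(S_t,\theta_t)$,
\[
\int_0^T\alpha_{t+1}I_4(t)\,dt=\int_0^T(\alpha_{t+1}-\alpha_t)v_1(t)\,dt+\int_0^1\alpha_tv_1(t)\,dt-\int_T^{T+1}\alpha_tv_1(t)\,dt .
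\]
The first integral converges absolutely, with finite mean, because $\int|\alpha'|<\infty$. The last is bounded in $L^2$ and tends to zero almost surely, because $\sum_n\E(\int_n^{n+1}\alpha_t|v_1(t)|\,dt)^2\le C$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{conv}]
Apply It\^o's formula to $J(\vartheta_t)$, using \eqref{vartheta} and $|\nabla J(\vartheta_t)-\nabla J(\theta_t)|\le\alpha_t\xi_t$. This gives
\[
dJ(\vartheta_t)=-\alpha_t\nabla J(\theta_t)\cdot G(S_t,\theta_t)\,dt+O\big(|\alpha_t'|\xi_t+\alpha_t^2\xi_t^2\big)dt+dM_t,
\]
where $M$ is an $L^2$-bounded martingale. Since $J$ is bounded, Lemma \ref{fluct} with $e=\nabla J$ yields $\E\int_0^\infty\alpha_t|\nabla J(\theta_t)|^2dt\le C$.

Lemma \ref{fluct} with constant $e$, combined with \eqref{vartheta} and \eqref{close}, shows that $\theta_t+\int_0^t\alpha_r\nabla J(\theta_r)\,dr$ converges almost surely. Suppose that $|\nabla J(\theta_{t_j})|\ge2\kappa>0$ along a sequence $t_j\to\infty$. Define $t_j'$ by $\int_{t_j}^{t_j'}\alpha=\eta$. On $[t_j,t_j']$ we have $|\theta_t-\theta_{t_j}|\le C\eta+o(1)$. For small $\eta$ and large $j$, it follows that $|\nabla J(\theta_t)|\ge\kappa$ on this interval. Then $\int_{t_j}^\infty\alpha|\nabla J|^2\ge\kappa^2\eta$ for all large $j$, which is an event of probability zero.
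\end{proof}

\section{Proof of Theorem \ref{lower}}\label{s:lower}

\begin{proof}[Proof of (i)]
A subsequence of $(f_n)$ bounded in $L^2$ would force $f\in L^2$, so $\|f_n\|_{L^2}\to\infty$. The unit vectors $e_n=f_n/\|f_n\|_{L^2}$ then tend weakly to zero. Their primitives $E_n(x)=\int_{-1}^xe_n$ are equicontinuous, so they tend to zero uniformly.

Work first under the Wiener measure $\PP^0$. On the event that $\bar X$ avoids $[-1,1]$ during $[0,T]$, formula \eqref{tanaka} gives
\[
\frac{A_T^n}{\|f_n\|_{L^2}}=M_n-E_n(X_T)+E_n(X_0),\qquad M_n=\int_0^Te_n(X_t)\,dX_t .
\]
This event has positive probability and is independent of $X$. The density of $X_t$ is bounded below on $[-1,1]$, so $\E^0M_n^2\ge c$. The heat kernel is at most $t^{-1/2}$, so
\[
\E^0M_n^4\le C\,\E^0\Big(\int_0^Te_n(X_t)^2dt\Big)^2\le C .
\]
By the Paley--Zygmund inequality, $\PP^0(|A^n_T|\ge c\|f_n\|_{L^2})\ge c$ for large $n$.

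Let $\PP^n$ be the law of $Z^n$ on $[0,T]$. Then $\mathrm{KL}(\PP^0|\PP^n)=\frac12\E^0\int_0^T|b|^2dt\le C$. Hence these events also have $\PP^n$-probability bounded away from zero.

In the model \eqref{model} we have $Y^n_t\ge e^{-t}$ and $|\dot Y^n_t|\le C$. Integrating $A_T^n=-\int_0^T(Y^n_t)^{-1}d\theta^n_t$ by parts gives $|A^n_T|\le C\sup_{t\le T}|\theta^n_t|$, which proves the claim.
\end{proof}

\begin{proof}[Proof of (ii)]
Since $|g|\le2$, Girsanov's theorem shows that $X$ and $\bar X$ never hit the origin, whatever the control. The coefficients are smooth away from the origin, and $Y$ and $\dot Y$ are bounded. Hence there is a global classical solution.

The convolution of $f$ with the $N(0,I/2)$ density is radial, real analytic and non-constant. As $|g(\theta)|$ covers $[0,2]$, the function $J$ is analytic, periodic and non-constant. It therefore has finitely many critical points per period. If $J'(\theta_t)\to0$, then $\theta_t$ converges by continuity, and $Y_t$ converges to the unit vector $g'(\theta_\infty)$.

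Let $\mathcal E_n$ be the event that, during $[n,n+3]$, either $|Y|$ drops below $1/2$ or $\theta$ oscillates by at least $\eps$. It suffices to find $\eps>0$ such that $\mathcal E_n$ occurs infinitely often almost surely. We will show that, for large $n$,
\begin{equation}\label{BC}
\PP(\mathcal E_n\mid\F_n)\ge c/n\quad\text{on }\{|X_n|\le3\}.
\end{equation}
The process $X$ stays within distance $2$ of the ergodic process $dX^0=-X^0dt+dW$ with $X^0_0=X_0$. So $\{j:|X_{3j}|\le3\}$ has positive lower density. The conditional Borel--Cantelli lemma, applied to $(\mathcal E_{3j})$, then completes the proof.

\emph{Reaching the singularity.} Let $r=n^{-1/(d-2)}$ and $\psi(x)=|x|^{2-d}-|x|^{5/2-d}$. For $0<|x|\le1$,
\[
\Delta\psi\ge\tfrac14|x|^{1/2-d},\qquad|\nabla\psi|\le C|x|^{1-d}.
\]
Hence, for a small fixed $\rho$, the process $\psi(X_t)$ is a submartingale while $r\le|X_t|\le\rho$. The Girsanov density that removes $g$ over one unit of time has bounded moments of all orders. Also, $|x|^{2-d}\in L^p_{\rm loc}$ for some $p>1$. By H\"older's inequality, $\E[|X_{n+2}|^{2-d}\mid\F_{n+1}]\le C_1$, with $C_1$ independent of $\rho$.

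On $\{|X_n|\le3\}$, the event $\{\rho/4\le|X_{n+1}|\le\rho/2\}$ has conditional probability at least $c$, again by Girsanov's theorem. On this event, let $T$ be the first time after $n+1$ at which $|X|=r$. Stop $\psi(X)$ when it leaves the annulus or at time $n+2$. For $\rho\le1/16$ this gives
\[
\tfrac32\rho^{2-d}\le\psi(X_{n+1})\le r^{2-d}\,\PP(T\le n+2\mid\F_{n+1})+\rho^{2-d}+C_1 .
\]
For $\rho$ small enough, we obtain $\PP(T\le n+2\mid\F_{n+1})\ge r^{d-2}=1/n$.

\emph{The effect on the parameter.} Suppose $T\le n+2$. If $|Y_T|<1/2$, then $\mathcal E_n$ occurs. Otherwise let $e=Y_T/|Y_T|$. Over a time $2r^2$, the drifts move $X$ and $Y$ by $O(r^2)$. By Brownian scaling and the support theorem, with conditional probability at least $c$,
\[
|X_t-re|\le r/10\quad\text{for all }t\in[T+r^2,T+2r^2].
\]
On this interval $-Y_t^\top\nabla f(X_t)\ge c\,r^{-d/2-1}\log(1/r)$, and $f(\bar X_t)-\beta\ge1$. Thus $\theta$ increases by at least
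\[
c\,\alpha_{n+3}\,r^{1-d/2}\log\frac1r=\frac c{d-2}\,\alpha_{n+3}\sqrt n\,\log n .
\]
The right side is bounded below by some $\eps>0$. This proves \eqref{BC}.
\end{proof}

\section{Proof of Theorem \ref{strong}}\label{s:strong}

\begin{proof}[Proof of (i)]
We use the maximal function argument of \cite{CD}. If $f\in\HH^1$, then $V\in\HH^0$, and hence $\nabla^2u\in\HH^0$. By the pointwise inequality for Sobolev functions, on each ball there is $\zeta\in L^2$ with $\zeta\ge\omega$ and
\[
|u(z)-u(z')|+|\nabla u(z)-\nabla u(z')|\le|z-z'|\big(\zeta(z)+\zeta(z')\big)
\]
for $z,z'$ outside a null set.

Take two solutions with the same $(Z_0,B)$, stopped at a fixed time or when $|S|+|S'|$ reaches a fixed level. Put $\Lambda_t=\zeta(Z_t)+\zeta(Z_t')$ and $D_t=|(S_t-S'_t,\vartheta_t-\vartheta'_t)|$. By \eqref{L2}, $\int\Lambda_t^2\,dt<\infty$ almost surely.

For almost every $t$ we have $|\theta_t-\theta_t'|\le C\Lambda_tD_t$. The drifts in \eqref{ctrl} and \eqref{vartheta} therefore differ by at most $C\Lambda_t^2D_t$, and the diffusion coefficients by at most $C\Lambda_tD_t$. So $D_t^2\exp(-C\int_0^t\Lambda^2)$ is a nonnegative local supermartingale that starts at zero. It vanishes, which proves pathwise uniqueness. The Yamada--Watanabe theorem for \eqref{pathdep} shows that the solution is strong.
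\end{proof}

The rest of this section proves (ii). A strong solution would be insensitive to small shifts of the Brownian path. We construct arbitrarily small shifts for which this leads to a contradiction.

Let $F(x)=x_+^{1+a}/(1+a)$. As long as $t\le1$, $\bar X<0$ and $|\theta|\le2$, we have $Y=1$. Applying \eqref{tanaka} to mollifications of $f$ shows that during this time
\begin{equation}\label{reduced}
dX_t=(\theta_t-X_t)\,dt+dW_t,\qquad d\big(\theta_t-F(X_t)\big)=-f(X_t)\,dX_t .
\end{equation}
Let $L$ be the local time of $X$ at zero, normalized by $d|X|=\operatorname{sgn}(X)\,dX+dL$. Set
\[
\tau_0=1\wedge\inf\{t:\ |X_t|\ge1\text{ or }|\theta_t|\ge1\text{ or }\bar X_t\ge-1\}.
\]
If $X_0<0$ and $\bar X_0<-1$, then $\theta$ stays at zero until $X$ or $\bar X$ reaches zero. The law of $Z$ is locally equivalent to $\PP^0$, so $X$ hits zero before $\tau_0$ with positive probability. Hence
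\begin{equation}\label{Lpos}
\E L_{\tau_0}>0 .
\end{equation}

Suppose that $(S,\theta)=\Phi(Z_0,W,\bar W)$ is a strong solution on $[0,1]$, where $\Phi$ is measurable and non-anticipative. For a bounded adapted step process $K$, define
\[
(S',\theta')=\Phi\Big(Z_0,\ W+\int_0^\cdot K_t\,dt,\ \bar W\Big).
\]
By Girsanov's theorem, this solves the algorithm driven by the shifted path. Moreover,
\begin{equation}\label{lusin}
\sup_{t\le1}\big(|S_t-S'_t|+|\theta_t-\theta_t'|\big)\to0\quad\text{in probability as }\|K\|_\infty\to0 .
\end{equation}
Indeed, the two inputs of $\Phi$ are within distance $\|K\|_\infty$, and by Pinsker's inequality their laws are within $\|K\|_\infty$ in total variation. By Lusin's theorem, $\Phi$ is uniformly continuous on compact sets of probability arbitrarily close to one. These facts imply \eqref{lusin}.

Define the differences
\[
\delta=X-X',\qquad w=\big(\theta-F(X)\big)-\big(\theta'-F(X')\big)-K .
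\]
To measure their size, choose
\begin{equation}\label{expo}
\frac{2+2a}3<\lambda<1,\qquad p=2-\frac{1+2a}\lambda\in(0,1),\qquad N=\big(|\delta|^{2\lambda}+w^2\big)^{1/2}.
\end{equation}
Such a $\lambda$ exists exactly when $a<1/2$. For $\rho\in(0,1)$, let $\tau_1$ be the first time at which $N\ge\rho$ or $|\bar X-\bar X'|+|\theta-\theta'|\ge1$.

Before $\tau_0\wedge\tau_1$, both solutions satisfy \eqref{reduced} with their respective driving paths. Thus $\dot\delta=w+F(X)-F(X')-\delta$ and $dw=q\,dX-f(X')\,d\delta-dK$, where
\[
q=q(X,\delta),\qquad q(x,\delta)=f(x-\delta)-f(x).
\]
Between the jumps of $K$, we therefore have
\begin{equation}\label{diff}
dX=O(1)\,dt+dW,\qquad\dot\delta=w+O(|\delta|),\qquad dw=q\,dW+O\big(|q|+|w|+|\delta|\big)dt .
\end{equation}

The next lemma shows that the two solutions separate at a rate, measured in local time, that does not decrease as they get closer. It is proved in Appendix \ref{a:lyap}.

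\begin{lemma}\label{lyap}
There are constants $\rho_0,\kappa,c,C>0$ and a function $\Psi(x,\delta,w)$ on $\{|x|\le1,\ 0<N\le\rho_0\}$ such that
\begin{equation}\label{size}
\tfrac12N^p\le\Psi\le CN^\kappa
\end{equation}
and, while a solution of \eqref{diff} stays in this set,
\begin{equation}\label{drift}
d\Psi(X_t,\delta_t,w_t)\ge c\,dL_t-CN_t^\kappa|X_t|^{\kappa-1}dt+dM_t .
\end{equation}
Here $M$ is a stochastic integral against $W$ whose integrand is bounded when $N$ is bounded away from zero.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{strong}(ii)]
Fix $\rho\le\rho_0$ and let $0<\eps<\rho/2$. Choose $\eps'\in(0,\eps/2)$ such that $C(\eps')^\kappa\le\frac14(\eps/2)^p$. Decrease $K$ from zero by $\eps$ at time $0$, and again each time $N$ falls to $\eps'$. Stop after $n_\eps=\lceil\eps^{-(1+p)/2}\rceil$ jumps. Since $\Phi$ is non-anticipative, this rule defines $K$ recursively, one jump at a time.

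Each jump increases $w$ by $\eps$, so afterwards $\eps/2\le N<\rho$. By \eqref{size}, each jump after time $0$ increases $\Psi$ by at least $c\eps^p$. On the other hand, $\|K\|_\infty\le\eps n_\eps\to0$. By \eqref{lusin}, $\PP(\tau_1\le1)\to0$ as $\eps\to0$.

Let $\tau$ be the minimum of $\tau_0$, $\tau_1$ and the time of the $n_\eps$-th jump. Let $\mathcal N$ be the number of jumps in $(0,\tau]$. Up to time $\tau$ we have $\eps'\le N\le\rho$. Taking expectations in \eqref{drift} and adding the jumps gives
\[
c\,\E L_\tau+c\,\eps^p\,\E\mathcal N\le C\rho^\kappa\Big(1+\E\int_0^1|X_t|^{\kappa-1}dt\Big)\le C\rho^\kappa,
\]
where the last step uses \eqref{L2}. The constants do not depend on $\eps$ or $\rho$.

Since $\eps^pn_\eps\to\infty$, Markov's inequality gives $\PP(\mathcal N=n_\eps-1)\to0$. Hence $\PP(\tau\ne\tau_0)\to0$, and Fatou's lemma yields $\E L_{\tau_0}\le C\rho^\kappa$. Letting $\rho\to0$ contradicts \eqref{Lpos}. There is therefore no strong solution.

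Finally, suppose that a subsequence of $(\theta^n)$ converges in probability. By \eqref{ctrl}, so does $(S^n)$ along this subsequence, and the limit is adapted to $(Z_0,B)$. By Theorem \ref{conv}, the limit has the law of a solution, and it satisfies \eqref{ctrl} with the same $B$. It is then a strong solution, which is impossible.
\end{proof}

\section{Conclusion}

For the Ornstein--Uhlenbeck model, the three derivatives assumed in \cite{WS} can be replaced by square integrability, and this is the limit of the convergence theorem. One square-integrable derivative is the threshold for a different property, namely that the simulated noise determines the parameter path.

These results concern continuous time and constant volatility. An Euler scheme evaluates $\nabla f$ at grid points and so still requires smoothing. We have not studied the joint limit of step size and smoothing width, or models with nonlinear drift or parameter-dependent volatility.

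\appendix

\section{Proof of Lemma \ref{dens}}\label{a:dens}

The proof uses only \eqref{mom} and the linear growth of $b$ and $\tilde b$. It therefore allows different controls in the two equations. Note that the drift and diffusion coefficient of $\jb{S_t}^k$ are bounded by $C\jb{S_t}^k$.

Let $\nu^k_t(\varphi)=\E[\jb{S_t}^k\varphi(Z_t)]$, and let $Q_t$ be the heat semigroup on $\R^{2d}$. For nonnegative $\varphi\in C_c^\infty$, apply It\^o's formula to $r\mapsto e^{r-t}\jb{S_r}^kQ_{t-r}\varphi(Z_r)$. This gives
\begin{equation}\label{duhamel}
\nu_t^k(\varphi)\le\nu_0^k(Q_t\varphi)+C\int_0^te^{r-t}\,\nu_r^{k+1}\big(Q_{t-r}\varphi+|\nabla Q_{t-r}\varphi|\big)dr .
\end{equation}
Set $1/p_j=j/(4d)$ for $0\le j\le4d$. We claim that $\sup_t\nu_t^k(\varphi)\le C_{j,k}\|\varphi\|_{L^{p_j}}$ for all $k$.

For $j=0$ this follows from \eqref{mom}. For the induction step, Young's inequality gives
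\[
\|Q_r\varphi\|_{L^{p_j}}+\|\nabla Q_r\varphi\|_{L^{p_j}}\le C\big(r^{-1/4}+r^{-3/4}\big)\|\varphi\|_{L^{p_{j+1}}} .
\]
The factor on the right is integrable against $e^{-r}dr$. Also, $\nu_0^k$ has a density in $L^1\cap L^\infty$, so $\nu_0^k(Q_t\varphi)\le C\|\varphi\|_{L^{p_{j+1}}}$. Thus \eqref{duhamel} proves the claim for $j+1$.

At $j=4d$ we conclude that $\nu^k_t$ has a density bounded uniformly in $t$. Replacing $k$ by $k+2m$ and integrating $\jb z^{-2m}|\varphi|^2$ proves \eqref{L2}.

For \eqref{max}, replace $\varphi$ by $\jb z^{-m}\varphi$ and $k$ by $k+2m$ to reduce to $m=0$. By a cutoff and Fatou's lemma, we may take $\varphi\in C_c^\infty$. Let $\hat\varphi$ minimize $\int(\hat\varphi^2+\frac12|\nabla\hat\varphi|^2)$ among $H^1$ functions with $\hat\varphi\ge|\varphi|$. Then $\|\hat\varphi\|_{H^1}\le C\|\varphi\|_{H^1}$. Nonnegative variations show that $\frac12\Delta\hat\varphi\le\hat\varphi$ in the sense of distributions. The mollifications $\hat\varphi_\eps$ inherit both properties.

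The process $\jb{S_r}^{k/2}\hat\varphi_\eps(Z_r)$ therefore has drift bounded above, and diffusion coefficient bounded in norm, by
\[
C\jb{S_r}^{k/2+1}\big(\hat\varphi_\eps+|\nabla\hat\varphi_\eps|\big)(Z_r).
\]
By Doob's inequality and \eqref{L2}, its supremum over $[t,t+1]$ has second moment at most $C\|\varphi\|_{H^1}^2$. Since $\liminf_{\eps\to0}\hat\varphi_\eps\ge|\varphi|$ everywhere, Fatou's lemma proves \eqref{max}.\qed

\section{Proof of Lemma \ref{frozen}}\label{a:frozen}

The mean and covariance of $\pi_\theta=N(h^{-1}g,(2h)^{-1})$ range over a compact set of nondegenerate Gaussian parameters and have two bounded derivatives in $\theta$. Differentiating the density gives the assertion on $J$.

For constant $\theta$, the process $S$ solves a linear equation. Its matrix is block triangular, with diagonal blocks $-h(\theta)$. So $S_t$ is Gaussian. By Duhamel's formula, its mean $\mu_t$, its covariance $\Sigma_t$ and their $\theta$-derivatives converge at rate $C\jb se^{-ct}$ to bounded limits that do not depend on $s$. For $t\ge1$, the block $\Sigma_t^{zz}$ is uniformly positive definite.

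Since $G$ is affine in $y$, we may replace $Y_t$ by $\E[Y_t\mid Z_t]$. Hence $P_t^\theta G=\Lambda(\theta,\mu_t,\Sigma_t)$, where
\[
\Lambda(\theta,\mu,\Sigma)=\int G\Big(\big(z,\ \mu^y+\Sigma^{yz}(\Sigma^{zz})^{-1}(z-\mu^z)\big),\theta\Big)\,N(\mu^z,\Sigma^{zz})(dz).
\]
Derivatives in $(\mu,\Sigma)$ act only on the density and on the affine argument. So $\Lambda$ and $\partial_\theta\Lambda$ are infinitely differentiable in $(\mu,\Sigma)$. Their derivatives are bounded by polynomials in $|\mu|$ times $\|u\|_{m'}+\|\nabla u\|_{m'}$. This proves the stated bounds with the stationary mean $\bar G(\theta)$ in place of $\nabla J(\theta)$.

It remains to show that $\bar G=\nabla J$. Both sides are continuous in $f$, so we may assume that $f$ is smooth. Then $G=y^\top V-\mathcal L^\theta(y^\top u)$, where $\mathcal L^\theta$ is the generator of $P^\theta_t$. The second term has stationary mean zero. Starting from $y=0$, we have $Y_t=\nabla_\theta X_t$. Since $\bar X$ is independent of $(X,Y)$,
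\[
\bar G(\theta)=\lim_{t\to\infty}2\big(\E f(\bar X_t)-\beta\big)\nabla_\theta\E f(X_t)=\nabla J(\theta).
\]
\qed

\section{Proof of Lemma \ref{lyap}}\label{a:lyap}

We take $\Psi=\Psi_1+\Psi_2$. The function $\Psi_1$ captures the growth of $\delta$ during excursions of $X$, which dominates when $|w|>|\delta|^\lambda$. The function $\Psi_2$ captures the noise in $w$, which dominates when $|w|\le|\delta|^\lambda$.

Fix $0<\gamma<(1-\lambda)/2$. Throughout, $|x|\le1$ and $0<N\le1$, so that $|\delta|\le N^{1/\lambda}\le N$. Call a term \emph{negligible} if it is bounded by $CN^\kappa|x|^{\kappa-1}$ for some $\kappa>0$. Finite sums of negligible terms are negligible.

For all real $z$ we have $|q(z,\delta)|\le C|\delta|(|z|+|\delta|)^{a-1}$. This follows from the mean value theorem if $|z|>2|\delta|$, and is immediate otherwise. Consequently,
\begin{equation}\label{q}
|q|\le C,\qquad|xq|\le C|\delta|,\qquad|q||\delta|^{\gamma-1}\le C|\delta|^{\gamma/2}|x|^{\gamma/2-1}.
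\end{equation}
The last quantity is negligible. (All terms containing $q$ vanish when $\delta=0$.)

\paragraph{Step 1: a solution of the heat equation.}
Let $T$ be the first passage time of a standard Brownian motion to level $1$. For $y\ge0$, set
\[
\phi(\delta,y)=\E|\delta+y^2T|^\gamma .
\]
This is finite because $\gamma<1/2$. It satisfies $\phi_\delta+\frac12\phi_{yy}=0$ and $\phi(\delta,0)=|\delta|^\gamma$. By boundary regularity for the heat equation, $\phi$ is $C^\infty$ on the closed half-plane minus the origin. Parabolic scaling then gives
\begin{equation}\label{phi}
|\partial_\delta^i\partial_y^j\phi|\le C_{ij}R^{\gamma-i-j/2},\qquad R=|\delta|+y^2 .
\end{equation}
From the density of $y^2T$ we obtain, for $\delta\ne0$,
\[
\phi_y(\delta,0)=\frac1{\sqrt{2\pi}}\int_0^\infty\big(|\delta+t|^\gamma-|\delta|^\gamma\big)t^{-3/2}dt .
\]
This is clearly positive for $\delta>0$. The key fact is that it is also positive for $\delta<0$, which is the case where the two solutions are approaching each other. Indeed,
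\[
\int_0^\infty\big(|1-t|^\gamma-1\big)t^{-3/2}dt>\gamma\int_0^\infty\log|1-t|\;t^{-3/2}dt=2\gamma\int_0^\infty\log|1-v^{-2}|\,dv=0 .
\]
The last integrand has the primitive $(v+1)\log(v+1)+(v-1)\log|v-1|-2v\log v$, which vanishes at $0$ and at $\infty$.

The strong Markov property gives $\phi(\delta,y+y')=\E\phi(\delta+y^2T,y')$. Differentiating at $y'=0$, with domination from \eqref{phi}, shows that $\phi_y(\delta,y)=\E\phi_y(\delta+y^2T,0)>0$. By scaling and compactness,
\begin{equation}\label{phipos}
\phi_y\ge cR^{\gamma-1/2}.
\end{equation}

\paragraph{Step 2: the function $\Psi_1$.}
Let $\eta=\eta(w/\delta)\in[0,1]$ be a $C^\infty$ cutoff that equals $0$ for $|w|\le|\delta|$ and $1$ for $|w|\ge2|\delta|$. Put $r=|x|$ and $y=(r+|w|)|w|^{1/2}$. Define
\[
\Psi_1=\eta\,\phi(\delta\operatorname{sgn}w,\,y)+(1-\eta)|\delta|^\gamma .
\]
Then $0\le\Psi_1\le CN^\gamma$, and $\Psi_1$ is a $C^\infty$ function of $(r,\delta,w)$ for $(\delta,w)\ne0$. By It\^o's and Tanaka's formulas, the coefficient of $dL$ in $d\Psi_1$ is $\partial_r\Psi_1|_{r=0}$. By \eqref{diff}, the coefficient of $dt$ is
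\begin{equation}\label{ito1}
\begin{aligned}
\big(\tfrac12\partial_r^2+w\partial_\delta\big)\Psi_1
&+O\Big(|\partial_r\Psi_1|+|\delta\,\partial_\delta\Psi_1|+(|w|+|\delta|)|\partial_w\Psi_1|\Big)\\
&+O\Big(|q\,\partial_w\Psi_1|+q^2|\partial_w^2\Psi_1|+|q\,\partial_r\partial_w\Psi_1|\Big).
\end{aligned}
\end{equation}

We show that \eqref{ito1} is negligible. If $|w|\le|\delta|$, then $\Psi_1=|\delta|^\gamma$ and \eqref{ito1} is $O(|\delta|^\gamma)$. Suppose $|w|\ge|\delta|$, so that $R\le C|w|$. For $j=1,2$ we have $|\partial_w^jy|\le Cy|w|^{-j}$ and $|\partial_w^j\eta|\le C|w|^{-j}$. Integrating \eqref{phi} in $y$ gives $|\phi-|\delta|^\gamma|\le CyR^{\gamma-1/2}\le CR^\gamma$. Hence, for $j=1,2$,
\[
|\partial_w^j\Psi_1|\le CyR^{\gamma-\frac12}|w|^{-j},\qquad
|\partial_r\partial_w^{j-1}\Psi_1|\le CR^{\gamma-\frac12}|w|^{\frac32-j},\qquad
|\delta\,\partial_\delta\Psi_1|\le CR^\gamma .
\]
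The first term of \eqref{ito1} vanishes for $|w|\ge2|\delta|$ by the heat equation, and is $O(|\delta|^\gamma)$ otherwise. Since $R\ge r^2|w|$, the second term is $O(|w|^\gamma r^{2\gamma-1})$. By \eqref{q}, the third term is at most
\[
C|q|R^{\gamma-\frac12}|w|^{-\frac12}\Big(1+\frac{|q|(r+|w|)}{|w|}\Big)\le C|q||\delta|^{\gamma-1}.
\]
All three terms are negligible.

By \eqref{phipos}, the coefficient of $dL$ is nonnegative. If $|w|>|\delta|^\lambda$ and $N$ is small, then $\eta=1$. In that case, at $r=0$ we have $R=|\delta|+|w|^3\le2|w|^{1/\lambda}$. Therefore
\begin{equation}\label{gain1}
\partial_r\Psi_1\big|_{r=0}\ge c\,|w|^{-(1-\lambda-2\gamma)/(2\lambda)}\qquad\text{when }|w|>|\delta|^\lambda .
\end{equation}
The right side tends to infinity as $N\to0$.

\paragraph{Step 3: the function $\Psi_2$.}
By scaling, $\int_\R q(z,\delta)^2dz=m_0|\delta|^{1+2a}$, where $0<m_0<\infty$ because $a<1/2$. The following corrector converts $q^2dt$ into local time:
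\[
\chi(x,\delta)=-\int_{\{z:\,zx>0\}}\min(|x|,|z|)\,q(z,\delta)^2dz .
\]
Its second derivative in $x$ is $q^2$ minus a point mass of size $m_0|\delta|^{1+2a}$ at $x=0$. It satisfies
\begin{equation}\label{chi}
|\chi_x|\le C|\delta|^{1+2a},\qquad|x\chi_x|\le|\chi|\le C\min\big(|x||\delta|^{1+2a},\ \delta^2\big),\qquad|\chi_\delta|\le C|\delta| .
\end{equation}
For $a>0$, the bound by $\delta^2$ follows from $\int\min(1,|z|)|z|^{2a-2}dz<\infty$. For $a=0$, it holds because $q$ is supported in $|z|\le|\delta|$. The last bound follows from the homogeneity relation $\delta\chi_\delta=(2+2a)\chi-x\chi_x$, which also shows that $\chi_\delta$ is continuous. The other bounds are immediate from the definition.

Both $X_t$ and $X_t'$ are nonzero for almost every $t$. Mollifying $\chi$ in $x$ and using the occupation formula, we obtain
\[
d\chi(X,\delta)=\chi_x\,dX+\chi_\delta\,d\delta+\tfrac12q^2dt-\tfrac12m_0|\delta|^{1+2a}dL .
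\]

Let $\psi=N^p$ and $\Psi_2=\psi-\psi_{ww}\chi$. Since $2\lambda>1$, all $w$-derivatives of $\psi$ are $C^1$ in $\delta$, and
\begin{equation}\label{psi}
|\partial_w^j\psi|\le CN^{p-j},\qquad|\partial_\delta\partial_w^j\psi|\le CN^{p-j-1/\lambda},\qquad N^{p-2}|\delta|^{1+2a}\le1 .
\end{equation}
The last inequality uses $\lambda(2-p)=1+2a$. We have $|\psi_{ww}\chi|\le CN^{p-2+2/\lambda}\le\frac12N^p$ for small $N$. Together with $0\le\Psi_1\le CN^\gamma$, this proves \eqref{size}.

In $d\Psi_2$, the two terms $\frac12\psi_{ww}q^2dt$ cancel. By \eqref{diff}, \eqref{q}, \eqref{chi} and \eqref{psi}, the remaining $dt$ terms are bounded by constant multiples of
\begin{align*}
N\big(|\psi_\delta|+|\psi_{ww\delta}\chi|\big)&\le CN^{p+1-1/\lambda},\\
N\big(|\psi_w|+|\psi_{www}\chi|+|\psi_{ww}\chi_\delta|\big)&\le CN^p,\\
|q|\big(|\psi_w|+|\psi_{www}\chi|+|\psi_{www}\chi_x|\big)+q^2|\psi_{wwww}\chi|&\le C|q|/N\le C|q||\delta|^{\gamma-1},\\
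|\psi_{ww}\chi_x|&\le C\min\big(1,N^p/|x|\big)\le CN^{p/2}|x|^{-1/2}.
\end{align*}
By \eqref{expo}, $p+1-1/\lambda=3-(2+2a)/\lambda>0$. All four lines are therefore negligible.

The coefficient of $dL$ in $d\Psi_2$ is
\[
\tfrac12m_0|\delta|^{1+2a}\psi_{ww}=\tfrac12m_0\,p\,|\delta|^{1+2a}N^{p-4}\big(|\delta|^{2\lambda}-(1-p)w^2\big).
\]
By \eqref{psi}, it is bounded in absolute value. When $|w|\le|\delta|^\lambda$, the last factor is at least $p|\delta|^{2\lambda}$ and $N\le\sqrt2\,|\delta|^\lambda$, so the coefficient is at least $c>0$.

\paragraph{Step 4: the sum.}
Where $|w|\le|\delta|^\lambda$, the $dL$ coefficient of $\Psi_2$ is at least $c$, and that of $\Psi_1$ is nonnegative. Where $|w|>|\delta|^\lambda$, the coefficient \eqref{gain1} exceeds the bounded contribution of $\Psi_2$ by at least $1$, provided that $\rho_0$ is small. All $dt$ terms are negligible. The martingale integrand is $\partial_x\Psi+q\,\partial_w\Psi$, which is bounded when $N$ is bounded away from zero. This proves \eqref{drift}.\qed

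\begin{thebibliography}{99}\small
\bibitem{AJLR} R. Assaraf, B. Jourdain, T. Leli\`evre and R. Roux. Computation of sensitivities for the invariant measure of a parameter dependent diffusion. arXiv:1509.01348.
\bibitem{Ba} M. T. Barlow. One dimensional stochastic differential equations with no strong solution. \emph{J. London Math. Soc.} 26, 1982.
\bibitem{BBCH} R. F. Bass, K. Burdzy, Z.-Q. Chen and M. Hairer. Stationary distributions for diffusions with inert drift. arXiv:0804.2029.
\bibitem{BMP} A. Benveniste, M. M\'etivier and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{BY} N. Bouleau and M. Yor. Sur la variation quadratique des temps locaux de certaines semimartingales. \emph{C. R. Acad. Sci. Paris} 292, 1981.
\bibitem{CD} G. Crippa and C. De Lellis. Estimates and regularity results for the DiPerna--Lions flow. \emph{J. Reine Angew. Math.} 616, 2008.
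\bibitem{FP} H. F\"ollmer and P. Protter. On It\^o's formula for multidimensional Brownian motion. \emph{Probab. Theory Related Fields} 116, 2000.
\bibitem{FLLLT} E. Fourni\'e, J.-M. Lasry, J. Lebuchoux, P.-L. Lions and N. Touzi. Applications of Malliavin calculus to Monte Carlo methods in finance. \emph{Finance Stoch.} 3, 1999.
\bibitem{FOT} M. Fukushima, Y. Oshima and M. Takeda. \emph{Dirichlet Forms and Symmetric Markov Processes}. De Gruyter, 1994.
\bibitem{Gl} P. Glasserman. \emph{Monte Carlo Methods in Financial Engineering}. Springer, 2004.
\bibitem{GLMNS} A. Gomez, J. J. Lee, C. Mueller, E. Neuman and M. Salins. On uniqueness and blowup properties for a class of second order SDEs. arXiv:1702.07419.
\bibitem{HR} E. Hess-Childs and K. Rowan. Sharp pathwise nonuniqueness for additive SDEs. arXiv:2604.23883.
\bibitem{KV} C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104, 1986.
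\bibitem{Kn} F. B. Knight. On the path of an inert object impinged on one side by a Brownian particle. \emph{Probab. Theory Related Fields} 121, 2001.
\bibitem{SKP} L. Sharrock, N. Kantas and G. A. Pavliotis. Efficient online learning in interacting particle systems. arXiv:2602.20875.
\bibitem{SS} J. Sirignano and K. Spiliopoulos. Stochastic gradient descent in continuous time. \emph{SIAM J. Financial Math.} 8, 2017.
\bibitem{WS} Z. Wang and J. Sirignano. Continuous-time stochastic gradient descent for optimizing over the stationary distribution of stochastic differential equations. arXiv:2202.06637.
\bibitem{WS2} Z. Wang and J. Sirignano. A forward propagation algorithm for online optimization of nonlinear stochastic differential equations. arXiv:2207.04496.
\bibitem{Wh} D. White. Processes with inert drift. arXiv:math/0604052.
\bibitem{Zv} A. K. Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. \emph{Math. USSR Sb.} 22, 1974.
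\end{thebibliography}

\end{document}
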